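\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}^n}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{\textbf{On the Smoothness Threshold for Posterior Consistency of Tail Index in Student's $t$ Mixture Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many Bayesian location-scale mixtures cannot learn a tail index because the prior fixes its value. The natural remedy is a Student's $t$ kernel with a prior on its degrees of freedom. We show that the success of this remedy depends on the smoothness of the density away from the tails. We consider Dirichlet process mixtures and mixtures of finite mixtures, with degrees of freedom in a compact interval whose interior contains the true index $\alpha$. The true density is positive, $\beta$-H\"older at every scale, and has asymptotically equal regularly varying tails. If the base measure has tails of order $\exp(-t^r)$ and polynomial mass at small scales, then the posterior is consistent for the tail index at every such density when $\alpha<2\beta r$, and is inconsistent at some of them when $\alpha>2\beta r$. Under the conjugate normal-inverse gamma base measure, no amount of smoothness suffices. For a Baire generic $C^\infty$ perturbation of a Student density, supported in $[0,1]$, the posterior concentrates along subsequences at every admissible value above $\alpha$.
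\end{abstract}

\section{Introduction}
Insurance losses, asset returns and network traffic often have tails that decay like a power. For such data one would like a single flexible model that estimates both the density and the exponent of this decay. Writing $\overline F=1-F$ for the survival function of a distribution $F$, this exponent is the right tail index
\[
\alpha_+(F)=\liminf_{x\to+\infty}\frac{-\log \overline F(x)}{\log x}.
\]
The usual Bayesian models for a density are Dirichlet process (DP) mixtures \citep{EW95} and mixtures of finite mixtures (MFM, \citealt{RG97}). \citet{LLD19} proved that for a fixed location-scale kernel and a wide range of mixing priors, almost all distributions drawn from such a model have the same tail index, which therefore cannot be learned. They obtained consistency for mixtures of Pareto kernels, with a prior that depends on the sample size and a true distribution that is second order Pareto and completely monotone on the logarithmic scale.

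Their negative results rest on the degeneracy of the prior, and there is a familiar way to remove it. Let $k_\nu$ be the Student's $t$ density with $\nu$ degrees of freedom, and consider
\begin{align}\label{model}
f_{\nu,G}(x)=\int\frac1\sigma k_\nu\Big(\frac{x-\mu}{\sigma}\Big)\,\ud G(\mu,\sigma),\qquad \nu\sim\pi,
\end{align}
where $G$ has a DP or MFM prior with base measure $G_0$, and $\pi$ is supported on a compact interval. The tail index of $f_{\nu,G}$ is $\nu$, so it varies under the prior. However, $\nu$ also determines the shape of every component used to fit the bulk of the data. This raises two questions: (i) can the bulk pull the posterior of $\nu$ away from the true tail index, even though the model is nonparametric; and (ii) which base measures prevent this?

We answer both for positive true densities that are $\beta$-H\"older at every scale and have asymptotically equal regularly varying tails, with index $\alpha$ in the interior of the support of $\pi$. Suppose that $G_0$ gives mass of order $\exp(-t^r)$ to $\{|\mu|+\sigma>t\}$, and polynomial mass to small values of $\sigma$. Then there is a sharp threshold at
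\[
\alpha=2\beta r .
\]
If $\alpha<2\beta r$, the posterior is consistent for the tail index at every density in the class. The prior does not depend on the sample size, and no second order condition is needed. If $\alpha>2\beta r$, consistency is destroyed by a generic $\beta$-H\"older modification of the density on $[0,1]$, which leaves the tails exactly as they were. For the conjugate normal-inverse gamma base measure, the same failure occurs for every such $\alpha$, even with infinitely smooth modifications. In these cases the posterior concentrates, along subsequences of sample sizes, on tails that are lighter than the true one.

Several papers have continued the study of heavy tails in Bayesian nonparametrics. \citet{PCG22} found the tail index of scale mixtures driven by a normalized stable process, and noted that hyperpriors make it nondegenerate. These results describe the prior. \citet{NB26} developed a mixture model and a sampler for the bulk and the tail together. \citet{TJC22} obtained posterior contraction for the tail index under smoothness conditions, in a model that combines a parametric transformation with a logistic Gaussian process. The influence of the bulk on the fitted tail is a long-standing concern in extreme value modeling \citep{SM12}. We are not aware of an earlier result that locates the boundary between consistency and inconsistency of the tail index for model \eqref{model}. The category formulation of our negative result follows \citet{Fre65}, and \citet{DF86} gave the classical example in which a Dirichlet prior on a nuisance parameter spoils inference on a real parameter.

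Section \ref{prelim} specifies the priors and the true densities. Section \ref{neg} gives the inconsistency theorems. Section \ref{pos} gives the consistency theorem and the sharp threshold, and Section \ref{disc} discusses what remains open. All proofs are in the appendix.

\section{Preliminaries for Student's $t$ Mixtures}\label{prelim}
\subsection{The Prior and Its Tail Index}
Write $\theta=(\mu,\sigma)\in\R\times(0,\infty)$, $|\theta|=|\mu|+\sigma$ and $k_{\nu,\theta}(x)=\sigma^{-1}k_\nu((x-\mu)/\sigma)$, where $k_\nu(x)=k_\nu(0)(1+x^2/\nu)^{-(\nu+1)/2}$. The letters $C$ and $c$ denote positive constants that may change from line to line.

Throughout, $\pi$ is supported on $V=[\nu_L,\nu_U]\subset(0,\infty)$ and has a density bounded away from zero there. Independently of $\nu$, we let $G=\sum_{j\ge1}w_j\delta_{\theta_j}$, where the $\theta_j$ are i.i.d.\ from $G_0$ and independent of the weights. The weights follow one of two schemes, with a fixed $a>0$.

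\medskip
\noindent (DP) $w_j=U_j\prod_{l<j}(1-U_l)$, where the $U_j$ are i.i.d.\ Beta$(1,a)$.

\smallskip
\noindent (MFM) Given $N_G=m$, $(w_1,\ldots,w_m)\sim\text{Dirichlet}(a,\ldots,a)$ and $w_j=0$ for $j>m$. Moreover, $e^{-Cm\log(m+1)}\le P(N_G=m)\le Ce^{-cm}$ for all $m\ge1$.

\medskip
\noindent Geometric and shifted Poisson priors on $N_G$ are allowed. We denote the joint prior by $\Pi$. The base measure is described by two exponents, one for large components and one for narrow components.

\begin{definition}\label{type}
Let $r,s\ge0$. The base measure $G_0$ is of type $(r,s)$ if it has a density $g_0$ and, for all $\theta$ and all $t\ge1$,
\begin{align}
-\log g_0(\theta)&\le C\Big\{(1+|\theta|)^r+\Big(\frac{1+|\mu|}{\sigma}\Big)^s+\log\Big(2+|\theta|+\frac1\sigma\Big)\Big\},\tag{G1}\\
G_0(|\theta|>t)&\le Ct^{-c}\exp(-ct^r),\tag{G2}\\
G_0(\sigma<1/t)&\le Ct^{-c}\exp(-ct^s).\tag{G3}
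\end{align}
\end{definition}
An exponent equal to zero corresponds to polynomial behavior. Some common choices are listed below, with $\mu$ and $\sigma$ independent in the first three rows.
\begin{center}
\begin{tabular}{lc}
\hline
Base measure & Type $(r,s)$\\
\hline
$\mu$ normal; $\sigma$ half-normal or $\sigma^2$ gamma & $(2,0)$\\
$\mu$ Laplace; $\sigma$ gamma & $(1,0)$\\
$\mu$ Cauchy; $\sigma$ half-Cauchy & $(0,0)$\\
$\mu\mid\sigma\sim N(m_0,\kappa_0\sigma^2)$; $\sigma^2$ inverse gamma & $(0,2)$\\
\hline
\end{tabular}
\end{center}
We assume from now on that $G_0$ is of type $(r,s)$.

\begin{prop}\label{index}
Almost surely under $\Pi$, the distribution with density $f_{\nu,G}$ has tail index $\nu$.
\end{prop}

\subsection{True Densities and Posterior Consistency}
For $\beta>0$, let $C^\beta$ be the H\"older space of functions with $\lceil\beta\rceil-1$ bounded derivatives, the last of which is H\"older continuous of order $\beta+1-\lceil\beta\rceil$.

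\begin{definition}\label{class}
For $\alpha,\beta>0$, the class $\cR(\alpha,\beta)$ consists of the positive densities $f$ on $\R$ that are $C^\beta$ on compact sets and satisfy
\[
\lim_{t\to+\infty}\frac{f(tx)}{f(t)}=|x|^{-\alpha-1}\quad(x\ne0),\qquad
\sup_{t\ge1}\Big\|\frac{f(t\,\cdot)}{f(t)}\Big\|_{C^\beta(\{1/2\le|x|\le2\})}<\infty .
\]
We set $\cR(\alpha,\infty)=\bigcap_{\beta>0}\cR(\alpha,\beta)$.
\end{definition}
Every member of $\cR(\alpha,\beta)$ has tail index $\alpha$. The first condition includes $f(-t)/f(t)\to1$, which matches the symmetry of the kernel, but $f$ itself need not be symmetric. The convergence may be arbitrarily slow, so tails such as $|x|^{-\alpha-1}(\log|x|)^{b}$ are allowed for every real $b$.

Let $\bX=(X_1,\ldots,X_n)$ be i.i.d.\ with density $f_0\in\cR(\alpha,\beta)$, and let $E_f$ denote expectation under the density $f$. In view of Proposition \ref{index}, the posterior is \emph{consistent for the tail index} at $f_0$, in the sense of \citet{LLD19}, if
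\[
E_{f_0}\Pi(|\nu-\alpha|\ge\delta\mid\bX)\to0\qquad\text{for every }\delta>0 .
\]

\section{Inconsistency Caused by the Bulk}\label{neg}
To separate the effect of the bulk from that of the tail, we fix a density $f_*\in\cR(\alpha,\infty)$, for example $f_*=k_\alpha$, and modify it only on $[0,1]$. Let $\mathcal U_\infty$ be the Fr\'echet space of $C^\infty$ functions on $\R$ that vanish outside $[0,1]$ and have integral zero. For $\beta<\infty$, let $\mathcal U_\beta$ be its closure in $C^\beta$. Define
\[
\cO_\beta=\{u\in\mathcal U_\beta:\ f_*+u>0\},\qquad 0<\beta\le\infty .
\]
If $u\in\cO_\beta$, then $f_*+u\in\cR(\alpha,\beta)$, and its distribution function agrees with that of $f_*$ outside $[0,1]$. The set $\cO_\beta$ is open in a complete metric space. By Baire's theorem, a countable intersection of dense $G_\delta$ subsets of $\cO_\beta$ is again a dense $G_\delta$ set. We use the convention $\beta r=0$ when $\beta=\infty$ and $r=0$.

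\begin{theorem}\label{incons}
Let $I\subset V\cap(\alpha,\infty)$ be a nonempty open interval. There is a constant $\Lambda\ge1$, depending only on the prior and on $I$, and equal to $1$ if $s=0$, with the following property. If $\beta\in(0,\infty]$ and
\begin{align}\label{negcond}
2\Lambda\beta r<\alpha(1+s),
\end{align}
then the set of $u\in\cO_\beta$ for which
\[
\limsup_{n\to\infty}E_{f_*+u}\Pi(\nu\in I\mid\bX)=1
\]
is a dense $G_\delta$ subset of $\cO_\beta$.
\end{theorem}

When $r=0$ or $s=0$, condition \eqref{negcond} does not depend on $I$, and all intervals can be handled at once.

\begin{theorem}\label{wander}
Suppose that $rs=0$, $\alpha\in[\nu_L,\nu_U)$, $\beta\in(0,\infty]$ and $\alpha>2\beta r$. Then for all $u$ in a dense $G_\delta$ subset of $\cO_\beta$, the following holds under $f_0=f_*+u$. For every $\nu_0\in[\alpha,\nu_U]$, there is a subsequence of sample sizes along which the posterior distribution of the tail index converges weakly, in probability, to the point mass at $\nu_0$.
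\end{theorem}

For the conjugate normal-inverse gamma base measure we have $r=0$, so Theorem \ref{wander} applies with $\beta=\infty$. As an illustration, take $V=[1/2,30]$. There is a $C^\infty$ density that equals the Cauchy density outside $[0,1]$, and is arbitrarily close to it inside, such that the posterior probability of $\nu>29$ tends to one along a subsequence. The posterior then asserts that 29 moments are finite, although the data have no mean. The observations above $1$ have exactly the same law as under the Cauchy density, so the estimator of \citet{Hil75} remains consistent.

The mechanism is as follows. Suppose that the bulk contains many narrow, low bumps with the shape of $k_{\nu_0}$. When $\nu=\nu_0$, one component fits each bump. When $\nu\ne\nu_0$, many components are needed for each bump, because $k_\nu$ and $k_{\nu_0}$ have complex singularities of different orders. The prior penalizes these extra components, and the penalty can exceed the loss from fitting the tail with the wrong kernel. The main difficulty is that distant or wide components carry far more mass than the bumps, and might combine to imitate them. Lemma \ref{rigid} excludes this.

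\begin{remark}
The failure is not due to a lack of prior support. Lemma \ref{approx} and the proof of Lemma \ref{schwartz} show that every $f_0\in\cR(\alpha,\beta)$ with $\alpha\le\nu_U$ is in the Kullback-Leibler (KL) support of $\Pi$. Hence the posterior is weakly consistent at $f_0$ by the theorem of \citet{Sch65}.
\end{remark}

\begin{remark}
Theorem \ref{incons} uses only (G1) and (G3), and Proposition \ref{index} needs (G2) only with exponent zero. The result therefore also covers independent normal and inverse gamma priors on $\mu$ and $\sigma^2$, for which (G1) and (G3) hold with $r=s=2$. For this base measure it gives inconsistency when $\beta<3\alpha/(4\Lambda)$.
\end{remark}

\section{Conditions for Tail Index Consistency}\label{pos}
\subsection{A Sufficient Condition}
A mixture can fit the observed part of a heavy tail either through $\nu$ or through components with large $|\theta|$. A thin tailed base measure makes the second option expensive, and so forces $\nu$ to respond to the tail.

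\begin{theorem}\label{cons}
Suppose that $\alpha\in V$, $\beta\in(0,\infty)$ and $\alpha(1+s)<2\beta r$. Then the posterior is consistent for the tail index at every $f_0\in\cR(\alpha,\beta)$.
\end{theorem}

The test in the proof compares the numbers of observations above two thresholds, as in \citet{CK15} and \citet{LLD19}. The order of the thresholds is $n^{1/(r+\alpha)+o(1)}$, which is determined by the base measure. The error probabilities of this test are not exponentially small in $n$, so KL support is not enough for the argument. We need the quantitative approximation in Lemma \ref{approx}, which is more accurate for $\nu=\alpha$ without using components of a larger order.

\subsection{The Sharp Threshold}
Theorems \ref{wander} and \ref{cons} match when $rs=0$, which covers every base measure in the table of Section \ref{prelim}.

\begin{theorem}\label{sharp}
Suppose that $rs=0$, $\alpha\in[\nu_L,\nu_U)$, $\beta\in(0,\infty)$ and $\alpha\ne2\beta r$. Then the posterior is consistent for the tail index at every $f_0\in\cR(\alpha,\beta)$ if and only if $\alpha<2\beta r$.
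\end{theorem}

For a normal prior on $\mu$ and a half-normal prior on $\sigma$, the critical smoothness is $\beta=\alpha/4$. For Laplace and gamma priors it is $\beta=\alpha/2$. For the two base measures with polynomial tails, no smoothness is enough.

A heuristic calculation explains the threshold when $s=0$ and $r>0$. With a wrong value of $\nu$, the model pays about $Y^r$ in log prior mass to place components out to distance $Y$. It loses about $nY^{-\alpha}$ in log likelihood beyond that distance. The best choice of $Y$ gives a total of order $n^{r/(r+\alpha)}$, which measures the evidence about $\nu$ in the tail. A $\beta$-H\"older bulk can contain about $n^{1/(2\beta+1)}$ detectable features, each of which also carries evidence about $\nu$. The first quantity dominates exactly when $\alpha<2\beta r$.

\section{Discussion}\label{disc}
A prior on the degrees of freedom removes the obstruction found by \citet{LLD19}, but the posterior of $\nu$ need not describe the tail. For the priors studied here, consistency over a smoothness class requires a thin tailed base measure. This runs against the natural inclination to use a heavy tailed base measure for heavy tailed data.

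Several questions are left open. We do not decide the boundary case $\alpha=2\beta r$. When both $r$ and $s$ are positive, Theorems \ref{incons} and \ref{cons} locate the threshold only up to the factor $\Lambda$. The negative results concern subsequences and generic densities, and they do not describe the posterior at a given familiar density. Unequal left and right tails, unbounded ranges for $\nu$, and mixing measures with polynomially decaying weights all need further arguments. Finally, it would be useful to know the contraction rate in the consistent regime under a second order condition.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Technical Proofs}
We write $KL(f,g)=\int f\log(f/g)$, and $x\asymp y$ means $c\le x/y\le C$. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions \citep[Section 1.5]{BGT87}.

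The singularities $\pm\ii\sqrt\nu$ of $k_\nu$ are at a distance of order $1+|x|$ from $x\in\R$. Hence there is $c_*\in(0,1)$ such that, uniformly in $\nu\in V$ and $x\in\R$,
\begin{align}\label{kernel}
k_\nu\text{ is holomorphic and }|k_\nu(z)|\asymp k_\nu(x)\quad\text{on the disc }|z-x|\le c_*(1+|x|).
\end{align}
Cauchy's estimate then gives $|k_\nu^{(i)}(x)|\le C_i(1+|x|)^{-i}k_\nu(x)$.

\bigskip
\noindent{\bf Proof of Proposition \ref{index}:}\\
By (G2) and the Borel-Cantelli lemma, $|\theta_j|$ grows at most polynomially in $j$. Almost surely, the weights decay geometrically under (DP) and eventually vanish under (MFM). Hence $\sum_jw_j|\theta_j|^m<\infty$ for all $m>0$, and $f_{\nu,G}$ has finite absolute moments of all orders $m\in(0,\nu)$. By Markov's inequality its tail index is at least $\nu$. Since $f_{\nu,G}\ge w_1k_{\nu,\theta_1}$, the index is at most $\nu$. \hfill$\blacksquare$

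\bigskip
For a measure $G^*$ with finitely many atoms $\theta_1^*,\ldots,\theta_m^*$, define its cost by
\[
\cC(G^*)=\sum_{j=1}^m\Big\{(1+|\theta_j^*|)^r+\Big(\frac{1+|\mu_j^*|}{\sigma_j^*}\Big)^s\Big\}.
\]
The first lemma is a finite sample form of Schwartz's argument.

\begin{lemma}\label{schwartz}
There is a constant $C_0$ depending only on the prior, and for each $A\ge1$ there are $C_A$ and $n_A$, such that the following holds for $n\ge n_A$. Let $f$ be a positive density with $\int f(x)\log(2+|x|)\ud x\le A$, and let $\nu_0\in V$. Let $G^*$ be a probability measure with $m\le n^A$ atoms, each satisfying $|\theta|+1/\sigma\le n^A$. Then for all measurable sets $\mathcal A,\cS$ of pairs $(\nu,G)$, all tests $\Phi$ and all $D>0$,
\begin{align*}
E_f\Pi(\mathcal A\mid\bX)\le{}&\frac{nKL(f,f_{\nu_0,G^*})+4}{D}+E_f\Phi\\
&+e^{D+C_0\cC(G^*)+C_Am\log n}\Big\{\Pi(\cS^c)+\sup_{\mathcal A\cap\cS}E_{f_{\nu,G}}(1-\Phi)\Big\}.
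\end{align*}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{schwartz}:}\\
Partition the half-plane into the rectangles
\[
e^{i/n^2}\le\sigma<e^{(i+1)/n^2},\qquad l\le n^2e^{-i/n^2}\mu<l+1,\qquad i,l\in\mathbb Z .
\]
Let $Q_1,\ldots,Q_{m'}$, with $m'\le m$, be those charged by $G^*$. Let $\mathcal B$ be the event that $|\nu-\nu_0|\le n^{-2}$ and that, for all $j\le m'$,
\[
\theta_j\in Q_j,\qquad \frac1{4nm'}\le w_j-(1-n^{-1})G^*(Q_j)\le\frac1{2nm'} .
\]
By (G1), $\prod_jG_0(Q_j)\ge\exp\{-C_0\cC(G^*)-Cm\log n\}$. On the displayed box of weights, $1-\sum_{j\le m'}w_j\ge1/(2n)$. Under (DP), the density of $(w_1,\ldots,w_{m'})$ is at least $a^{m'}(1-\sum_{j\le m'}w_j)^{a-1}$. Under (MFM), we restrict to $N_G=m'+1$ and use the Dirichlet density. In both cases the box has probability at least $n^{-Cm}$. Thus
\[
\Pi(\mathcal B)\ge\exp\{-C_0\cC(G^*)-C_Am\log n\}.
\]
The derivatives of $\log k_{\nu,\theta}(x)$ in $\mu$ and $\sigma$ are bounded by $C/\sigma$, and its derivative in $\nu$ is bounded by $C\log(2+|x-\mu|/\sigma)$. On $\mathcal B$ we therefore have
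\[
\log\frac{f_{\nu_0,G^*}(x)}{f_{\nu,G}(x)}\le\frac2n+\frac{C\{\log n+\log(2+|x|)\}}{n^2},
\]
and so $nKL(f,f_{\nu,G})\le nKL(f,f_{\nu_0,G^*})+3$ for large $n$.

Let $R_n=\prod_if_{\nu,G}(X_i)/f(X_i)$. Since $E_f(\log R_n)_+\le E_fR_n=1$, we have $E_f(\log R_n)_-\le nKL(f,f_{\nu_0,G^*})+4$ on $\mathcal B$. Jensen's inequality for $\Pi(\cdot\mid\mathcal B)$, followed by Markov's inequality, gives
\[
P_f\Big(\int R_n\,\ud\Pi<e^{-D}\Pi(\mathcal B)\Big)\le\frac{nKL(f,f_{\nu_0,G^*})+4}{D}.
\]
Outside this event, $\Pi(\mathcal A\mid\bX)\le\Phi+e^D\Pi(\mathcal B)^{-1}\int_{\mathcal A}(1-\Phi)R_n\,\ud\Pi$. The result follows from Fubini's theorem. \hfill$\blacksquare$

\bigskip
For the next lemma, let $\|u\|_j$ be the $C^\beta$ norm of $u(2^j\cdot)$ on $\{1/4\le|x|\le4\}$ if $j\ge1$, and on $[-4,4]$ if $j=0$. The proof uses iterated bias correction, as in \citet{KRV10}, and moment matching, as in \citet{GV01}. Here the bandwidth varies with the location, and one separate component carries the far tail.

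\begin{lemma}\label{approx}
Let $f\in\cR(\alpha,\beta)$, $\kappa>\alpha/(2\beta)$, and $\nu\in V$ with $\nu\ge\alpha$. As $Y=2^K\to\infty$, there are probability measures $G_Y$ with $O(Y^\kappa)$ atoms, all satisfying $|\theta|=O(Y)$ and $1/\sigma=O(Y^\kappa)$, such that
\[
\cC(G_Y)=O\big(Y^r+Y^{\kappa(1+s)}\big),\qquad
KL(f,f_{\nu,G_Y})=\begin{cases}o(Yf(Y)),&\nu=\alpha,\\ O(Yf(Y)),&\nu>\alpha.\end{cases}
\]
For $\nu>\alpha$, the bounds are uniform over any family on which $\sup_j\|f\|_j/f(2^j)$ is bounded and $f\asymp f_1$ uniformly, for a fixed $f_1\in\cR(\alpha,\beta)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{approx}:}\\
Decrease $\beta$ slightly, keeping $\kappa>\alpha/(2\beta)$. By the compact embedding of H\"older spaces, the convergence in Definition \ref{class} then holds in $C^\beta$ on compact subsets of $\R\setminus\{0\}$. Choose $\lambda<\kappa$ with $\alpha/2<\lambda\beta<\alpha+1$. Choose $\zeta\in(0,1)$ such that $\kappa'=\lambda(1+2\zeta)$ is smaller than $\kappa$ and different from $r$. Let $\gamma=\beta/J$, with the integer $J$ so large that
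\[
\gamma\le\zeta\min(1,\alpha/2),\qquad \lambda(2\beta-\gamma)>\alpha .
\]
For $0\le j\le K+2$ and a small constant $h\in(0,1/8)$, put
\[
W_j=f(2^j),\qquad t_j=2^{-\lambda(K+2-j)},\qquad \ell_j=ht_j2^j,\qquad\sigma_j=(ht_j)^\zeta\ell_j .
\]
Let $\chi$ be smooth, even and nonincreasing in $|x|$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set $\chi_j=\chi(2^{-j}\cdot)$, $\varphi_0=\chi_0$ and $\varphi_j=\chi_j-\chi_{j-1}$. Then $\varphi_j$ is supported in $A_j=\{2^{j-1}\le|x|\le2^{j+1}\}$, where $A_0$ is understood as $[-2,2]$. We have $f\asymp W_j$ on $A_j$ and $\|f\|_j\le CW_j$.

Potter's bounds give $W_l/W_j\le C_\eta2^{-(\alpha+1)(l-j)+\eta|l-j|}$ for every $\eta>0$. If $0<b\le\beta$, then $0<\lambda b<\alpha+1$, and summing two geometric series yields
\begin{align}\label{sum}
\sum_{l=0}^{K+2}W_lt_l^b\,2^{-(\alpha+1)(j-l)_+}\le C_bW_jt_j^b .
\end{align}
We also write $\Omega(x)=f(Y)(Y/|x|)^{\alpha+1}$.

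\medskip
\noindent{\bf Step 1}: A component for the far tail.

For $\epsilon\in(0,1)$ and $1\le M\le Y$, let $p_0(x)=(1-\epsilon)f(Y)k_\nu(Mx/Y)/k_\nu(M)$ and $u=f-p_0$. We arrange that, for all large $Y$,
\begin{align}\label{anchor}
u\ge\epsilon f/2\ \text{ on }[-16Y,16Y],\qquad \|u\|_j\le C\epsilon W_jt_j^{-\gamma/2}\quad(j\le K+2),
\end{align}
where $C$ does not depend on $\epsilon$. The first property and \eqref{kernel} imply $\|u\|_j\le CW_j$.

If $\nu>\alpha$, take $M=1$ and a fixed $\epsilon$ close to $1$. Since $f\ge cf(Y)$ on $[-16Y,16Y]$, both properties follow.

If $\nu=\alpha$, let $\epsilon<1/2$ be arbitrary. We have
\begin{align}\label{p0}
\frac{p_0(Yy)}{f(Y)}=(1-\epsilon)\Big(\frac{1+\alpha/M^2}{y^2+\alpha/M^2}\Big)^{(\alpha+1)/2},
\end{align}
and $f(Y)/f(Yy)\to|y|^{\alpha+1}$ uniformly on $|y|\le16$. Hence the first property holds for large $Y$ once $(1-\epsilon)(1+\alpha/M^2)^{(\alpha+1)/2}<1-\epsilon/2$. The second then holds whenever $t_j^{\gamma/2}\le\epsilon$. For the remaining $j$, the difference $K-j$ is bounded in terms of $\epsilon$. On the corresponding compact set of values of $y$, the function $u(Yy)/f(Y)$ tends to $\epsilon|y|^{-\alpha-1}$ in $C^\beta$, as $Y\to\infty$ and then $M\to\infty$. A sufficiently large fixed $M$ therefore gives \eqref{anchor}.

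\medskip
\noindent{\bf Step 2}: Smoothing.

In Steps 2--4 the constants $C$ depend neither on $\epsilon$ nor on $h$. Let $\omega$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$. Put $\omega_\ell=\ell^{-1}\omega(\cdot/\ell)$ and $\tilde u=\sum_{j\le K+2}\varphi_j\,(u*\omega_{\ell_j})$. By \eqref{anchor} and Taylor's formula, on $A_j\cap[-4Y,4Y]$,
\begin{align}\label{smooth}
|\tilde u-u|\le C\epsilon h^\beta W_jt_j^{\beta-\gamma/2},\qquad|\tilde u^{(i)}|\le C_i\epsilon W_jt_j^{-\gamma/2}\ell_j^{-i}\quad(i\ge0).
\end{align}

\medskip
\noindent{\bf Step 3}: Bias correction.

For smooth $v$, define
\[
Tv=\sum_{l=0}^{K+2}k_{\nu,(0,\sigma_l)}*(\varphi_lv),\qquad
[v]_{m,b}=\max_{j\le K+2}\ \max_{i\le m}\ \sup_{A_j}\frac{\ell_j^i|v^{(i)}|}{W_jt_j^b}.
\]
We claim that if $v$ is supported in $[-4Y,4Y]$ and $0<b+\gamma\le\beta$, then
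\begin{align}\label{gain}
[v-Tv]_{m,b+\gamma}\le Ch^\gamma[v]_{m+1,b},\qquad |v-Tv|\le Ch^\gamma[v]_{1,b}\,\Omega\ \text{ on }\{|x|\ge Y\}.
\end{align}
Normalize $[v]_{m+1,b}=1$ and write $v-Tv=\sum_le_l$, where $e_l=\varphi_lv-k_{\nu,(0,\sigma_l)}*(\varphi_lv)$. Let $x\in A_j$ and $i\le m$. If $|l-j|\le2$, then with $Z\sim k_\nu$,
\[
|e_l^{(i)}(x)|\le CW_lt_l^b\ell_l^{-i}\,E\min(1,\sigma_l|Z|/\ell_l)\le Ch^\gamma W_lt_l^{b+\gamma}\ell_j^{-i},
\]
because $E|Z|^{\min(1,\alpha/2)}<\infty$. If $|l-j|\ge3$, the distance from $x$ to $A_l$ is at least $c2^{\max(j,l)}$. Moreover, $|k_{\nu,(0,\sigma)}^{(i)}(y)|\le C\sigma^\alpha|y|^{-\alpha-1-i}$, $\int|\varphi_lv|\le C2^lW_lt_l^b$ and $\sigma_l^\alpha\le(ht_l)^\gamma2^{l\alpha}$. Therefore
\[
|e_l^{(i)}(x)|\le Ch^\gamma W_lt_l^{b+\gamma}\,2^{-(\alpha+1)(j-l)_+}\ell_j^{-i}.
\]
Summing with \eqref{sum} proves the first inequality of \eqref{gain}, and also the second for $|x|\le8Y$. For $|x|>8Y$, the same kernel bound gives $|e_l(x)|\le Ch^\gamma W_lt_l^{b+\gamma}(2^l/|x|)^{\alpha+1}$, and we use \eqref{sum} with $j=K+2$.

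Now set $v_0=\chi_{K+1}\tilde u$, $v_{d+1}=\chi_K(v_d-Tv_d)$ and $g=\sum_{d<J}v_d$. By \eqref{smooth} and \eqref{gain},
\begin{align}\label{iter}
[v_d]_{m,(d-1/2)\gamma}\le C_m\epsilon h^{d\gamma}\qquad(0\le d\le J,\ m\ge0).
\end{align}
On $[-2Y,2Y]$ we have $|g-u|\le C\epsilon h^\gamma f$, and elsewhere $g=\chi_{K+1}\tilde u$. So \eqref{anchor} and \eqref{smooth} give $g\ge0$ for a small $h$ that does not depend on $\epsilon$. Also $g\le C\epsilon W_jt_j^{-\gamma/2}$ on $A_j$. Telescoping gives
\begin{align}\label{tele}
Tg=v_0-v_J-(1-\chi_K)\sum_{d<J}(v_d-Tv_d).
\end{align}

\medskip
\noindent{\bf Step 4}: Discretization.

Cut $A_l$ into at most $C2^l/\sigma_l$ intervals of length at most $c_*\sigma_l$, and let $d_l=\lceil\log_2(h^{-1}t_l^{-\beta})\rceil$. By Carath\'eodory's theorem, on each interval we can replace $\varphi_l(\mu)g(\mu)\ud\mu$ by a nonnegative measure with at most $d_l+1$ atoms and the same moments of orders $0,\ldots,d_l$. Expand the kernel in $\mu$ about the midpoint of the interval and use \eqref{kernel}. This shows that the $l$th term of $Tg(x)$ changes by at most
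\[
C2^{-d_l}\,k_{\nu,(0,\sigma_l)}*(\varphi_lg)(x)\le C\epsilon hW_lt_l^{\beta-\gamma/2}\min\{1,(2^l/|x|)^{\alpha+1}\}.
\]
Let $p$ be the sum of $p_0$ and the discretized version of $Tg$. It is a finite combination of kernels $k_{\nu,\theta}$ with nonnegative coefficients. From \eqref{sum} and \eqref{smooth}--\eqref{tele},
\begin{align}\label{err}
|p-f|\le C\epsilon h^\gamma W_jt_j^{\beta-\gamma/2}\ \text{ on }A_j\cap[-Y,Y],\qquad 0\le p-p_0\le C\epsilon\Omega\ \text{ on }\{|x|\ge Y\}.
\end{align}
Fix $h$ so small that also $p\ge f/2$ on $[-Y,Y]$, and define $G_Y$ by $f_{\nu,G_Y}=p/\int p$.

Level $l$ contributes $O(t_l^{-1-2\zeta})=O(2^{\kappa'(K-l)})$ atoms, each of cost $O(2^{lr}+2^{\kappa's(K-l)})$. The component $p_0$ contributes the atom $(0,Y/M)$. Summing over $l$ gives the stated bounds on the atoms and on $\cC(G_Y)$, with constants independent of $\epsilon$.

\medskip
\noindent{\bf Step 5}: The KL divergence.

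We have $KL(f,f_{\nu,G_Y})\le\int\Psi$, where $\Psi=f\log(f/p)-f+p\le(f-p)^2/p$. By \eqref{err}, Potter's bounds and $\lambda(2\beta-\gamma)>\alpha$,
\[
\int_{|x|\le Y}\Psi\le C\epsilon^2\sum_{j\le K+2}2^jW_jt_j^{2\beta-\gamma}\le C\epsilon^2Yf(Y).
\]
If $\nu>\alpha$, then on $\{|x|\ge Y\}$ we have $\Psi\le f\log(f/p_0)+p\le Cf\log(2|x|/Y)+C\Omega$. The integral of this bound is $O(Yf(Y))$. In this case we have used only the bound on $\|f\|_j/W_j$ and consequences of Potter's bounds, which proves the uniformity.

If $\nu=\alpha$, then \eqref{p0} gives $(1-\epsilon)\Omega\le p_0\le\Omega$ on $\{|x|\ge Y\}$. Hence, by \eqref{err},
\[
\int_{|x|\ge Y}\Psi\le C\int_{|x|\ge Y}\frac{(f-\Omega)^2}{\Omega}+C\epsilon^2Yf(Y).
\]
After the substitution $x=Yy$, dominated convergence shows that the integral on the right is $o(Yf(Y))$. Thus $\limsup_YKL(f,f_{\nu,G_Y})/(Yf(Y))\le C\epsilon^2$. The other bounds do not depend on $\epsilon$, so we may let $\epsilon\to0$ sufficiently slowly with $Y$. \hfill$\blacksquare$

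\bigskip
The next lemma says that a Student kernel cannot be reproduced locally by a bounded number of kernels with different degrees of freedom. Part (ii) places no restriction on the size of the polynomial, and this is what makes the threshold sharp. Its proof derives a linear differential equation from an ascending chain condition, a device used by \citet{NY99}.

\begin{lemma}\label{rigid}
Fix a compact set $Q\subset(0,\infty)$, $\delta>0$ and an integer $L\ge1$. Let $p,q\in Q$ with $|p-q|\ge\delta$. For $j\le L$, let $a_j\ge0$ and $\operatorname{Im}z_j>0$, and let $R$ be holomorphic on $\{|z|<3\}$. Put
\[
H(x)=(1+x^2)^{-p}-\sum_{j=1}^La_j|x-z_j|^{-2q}-R(x),\qquad \|H\|_*=\sup_{-1\le x<y\le1}\Big|\int_x^yH\Big| .
\]
(i) If $|R|\le M$ with $M\ge1$, then $\|H\|_*\ge cM^{-\Lambda_0}$, where $c,\Lambda_0>0$ depend only on $Q,\delta,L$.\\
(ii) If $R$ is a polynomial of degree at most $d$, then $\|H\|_*\ge c$, where $c>0$ depends only on $Q,\delta,L,d$.
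\end{lemma}

\noindent{\bf Proof of Lemma \ref{rigid}:}\\
{\bf Step 1}: A path around the singularity.

Let $\eta\in(0,1/4)$ be a small constant chosen in Step 2. For some $\rho\in\{\eta^2,\eta^4,\ldots,\eta^{2L+2}\}$, the annulus $\eta\rho<|z-\ii|<\rho/\eta$ contains no $z_j$, because these $L+1$ annuli are disjoint. Join $2L+1$ equally spaced points of $[-1/2,1/2]$ to the circle $|z-\ii|=\rho$ by segments directed towards $\ii$. The distances between these segments are bounded below in terms of $\eta$ and $L$. Hence there is $\varrho\in(0,1/4)$, depending only on $\eta$ and $L$, such that the circle and one of the segments are at distance at least $2\varrho$ from all the points $z_j,\bar z_j,\pm\ii$.

Let $\Gamma$ follow that segment from its real endpoint $x_0$ to its endpoint $z_*$ on the circle, and then go once around the circle counterclockwise. Write $|x-z_j|^2=(x-z_j)(x-\bar z_j)$. Every term of $H$ then continues analytically along $\Gamma$, on the discs of radius $\varrho$ centered on $\Gamma$. Let $S<\infty$ be the supremum of $|H|$ over these discs.

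\medskip
\noindent{\bf Step 2}: $H$ is not small on the circle.

Parametrize the circle by $z=\ii+(z_*-\ii)e^{\ii t}$, $0\le t\le2\pi$, and put $e_p(t)=e^{-\ii pt}$. On the circle,
\[
(1+z^2)^{-p}=B_1e_p(t)\{1+O(\eta)\},\qquad|B_1|=|1+z_*^2|^{-p}\ge1 .
\]
If $|z_j-\ii|\le\eta\rho$, then $(z-z_j)(z-\bar z_j)/(1+z^2)$ is positive at $x_0$ and equals $1+O(\eta)$ along all of $\Gamma$. Since the $a_j$ are nonnegative, the corresponding terms add up to $B_2e_q(t)\{1+O(\eta)\}$ on the circle, for some $B_2\in\mathbb C$. The implied constants depend only on $Q$. All other terms of $H$ are holomorphic on the closed disc $|z-\ii|\le\rho$. They are therefore annihilated by the orthogonal projection $P$ of $L^2[0,2\pi]$ onto the span of $\{e_m:m=1,2,\ldots\}$.

If $p$ is not an integer, the coefficient sequence of $Pe_p$ is a nonzero multiple of $(1/(m-p))_{m\ge1}$. If $p$ is an integer, then $Pe_p=e_p$. Thus $Pe_p$ and $Pe_q$ are linearly independent when $p\ne q$. By continuity and compactness,
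\[
\|P(B_1e_p-B_2e_q)\|_2\ge c_0(|B_1|+|B_2|),
\]
where $c_0>0$ depends only on $Q$ and $\delta$. Hence $\|PH\|_2\ge(c_0-C\eta)(|B_1|+|B_2|)$. Choosing $\eta$ with $C\eta\le c_0/2$, we obtain
\begin{align}\label{large}
S\ge\sup_\Gamma|H|\ge c .
\end{align}

\medskip
\noindent{\bf Step 3}: Propagation of smallness.

On the disc of radius $\varrho$ about $x_0$, the primitive $\int_{x_0}^zH$ is bounded by $S$, and on its real diameter it is bounded by $\|H\|_*$. Apply the two-constants theorem in each half-disc, and then Cauchy's estimate. This gives $|H|\le C\|H\|_*^{\vartheta_0}S^{1-\vartheta_0}$ on the concentric disc of radius $\varrho/4$, for an absolute constant $\vartheta_0\in(0,1)$. Next apply the three circles theorem, with radii $\varrho/4,\varrho/2,\varrho$, at a bounded number of successive points of $\Gamma$. We obtain $\vartheta\in(0,1)$, depending only on $Q,\delta,L$, such that
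\begin{align}\label{prop}
\sup_\Gamma|H^{(m)}|\le C_m\|H\|_*^\vartheta S^{1-\vartheta}\qquad(m\ge0).
\end{align}

\medskip
\noindent{\bf Step 4}: Proof of (i).

We may assume $\|H\|_*\le1$. If $z$ lies in one of the discs and $x\in[x_0-\varrho,x_0+\varrho]$, then $|z-z_j|\asymp|x-z_j|\asymp|z-\bar z_j|$. So the modulus of the $j$th term on the discs is at most $C$ times the integral of $a_j|x-z_j|^{-2q}$ over this interval. These integrals are nonnegative, and by the definition of $H$ their sum is at most $CM$. Thus $S\le CM$. Now \eqref{large} and \eqref{prop} give (i) with $\Lambda_0=(1-\vartheta)/\vartheta$.

\medskip
\noindent{\bf Step 5}: Proof of (ii).

Put $z_0=\ii$, $q_0=p$ and $q_j=q$ for $j\ge1$. Let $y_j=\{(z-z_j)(z-\bar z_j)\}^{-q_j}$. By induction, there are universal polynomials $P_m$ in three variables with
\[
y_j^{(m)}=y_j\,P_m\big(q_j,(z-z_j)^{-1},(z-\bar z_j)^{-1}\big).
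\]
Regard the $3(L+1)$ arguments as indeterminates, and let $\mathbb A$ be the real polynomial ring that they generate. Let $\mathbf P_m\in\mathbb A^{L+1}$ be the vector whose $j$th entry is $P_m$ evaluated at the $j$th triple. By Hilbert's basis theorem, the module $\mathbb A^{L+1}$ is Noetherian. Hence there are $m_0>d+1$ and $A_m\in\mathbb A$, depending only on $L$ and $d$, such that $\mathbf P_{m_0}=\sum_{d<m<m_0}A_m\mathbf P_m$. Since $R^{(m)}=0$ for $m>d$, it follows that
\[
H^{(m_0)}=\sum_{d<m<m_0}A_mH^{(m)} .
\]
On the discs, the arguments of $A_m$ are bounded in terms of $Q$ and $\varrho$, and hence so are the coefficients of this equation. Gronwall's inequality along $\Gamma$ and along radii of the discs, followed by \eqref{prop}, gives
\[
S\le C\sum_{m<m_0}|H^{(m)}(x_0)|\le C\|H\|_*^\vartheta S^{1-\vartheta}.
\]
Thus $S\le C\|H\|_*$, and (ii) follows from \eqref{large}. \hfill$\blacksquare$

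\bigskip
\noindent{\bf Proof of Theorem \ref{incons}:}\\
The set in the theorem is
\[
\bigcap_{m\ge1}\ \bigcup_{n\ge m}\big\{u\in\cO_\beta:\ E_{f_*+u}\Pi(\nu\in I\mid\bX)>1-1/m\big\}.
\]
Each set in braces is open, since the law of $\bX$ is continuous in $u$ in total variation. By Baire's theorem, it suffices to show that each union is dense. The set $\cO_\infty$ is dense in $\cO_\beta$, and every neighborhood in $\mathcal U_\infty$ contains a ball for some finite H\"older norm. We may therefore assume $\beta<\infty$ and fix $f_1=f_*+u_1$ with $u_1\in\cO_\infty$. We construct densities $f_\tau\in f_*+\cO_\infty$ and sample sizes $n=n(\tau)\to\infty$ such that, as $\tau\to0$,
\begin{align}\label{goal}
\|f_\tau-f_1\|_{C^\beta}\to0,\qquad E_{f_\tau}\Pi(\nu\notin I\mid\bX)\to0 .
\end{align}

Fix $\nu_0$ and $\delta>0$ with $(\nu_0-2\delta,\nu_0+2\delta)\subset I$, and let $Q=\{(\nu+1)/2:\nu\in V\}$. An integer $L$ will be chosen in Step 3. If $s=0$, put $\Lambda=1$. If $s>0$, put $\Lambda=1+\Lambda_0$, with $\Lambda_0$ from Lemma \ref{rigid}(i). In the latter case $L$ will depend on the prior alone, so this definition is not circular.

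By \eqref{negcond}, we can choose $\xi\in(0,1/2)$ so small that, with $b=\beta+\xi$,
\begin{align}\label{exponents}
(1+s+2\Lambda b+2\xi)\,\frac r{r+\alpha}<1+s-\xi .
\end{align}
Define
\[
n=\lceil\tau^{-(1+s+2\Lambda b+2\xi)}\rceil,\qquad N=\lfloor\tau^{\xi-1}\rfloor,\qquad D=N\{\tau^{-s}+\log(1/\tau)\}.
\]
All statements below are for sufficiently small $\tau$.

\medskip
\noindent{\bf Step 1}: The perturbation.

Let $x_i=1/3+i/(3N)$ for $1\le i\le N$, and put
\[
B_\tau(x)=\tau^b\sum_{i=1}^Nk_{\nu_0}\Big(\frac{x-x_i}\tau\Big),\qquad w_\tau=\int B_\tau=N\tau^{b+1}.
\]
Let $\psi$ be smooth and supported in $[0,1]$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Set
\[
f_\tau=f_1+\psi\,(B_\tau-\bar B_\tau),\qquad\bar B_\tau=\frac{\int\psi B_\tau}{\int\psi}=O(w_\tau).
\]
The centers $x_i$ are more than $\tau$ apart, so $|B_\tau^{(m)}|\le C_m\tau^{b-m}$ for all $m\ge0$. Hence $\|f_\tau-f_1\|_{C^\beta}=O(\tau^\xi)$, and $f_\tau\in f_*+\cO_\infty$.

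\medskip
\noindent{\bf Step 2}: Fitting $f_\tau$ with the kernel $k_{\nu_0}$.

Outside $[1/4,3/4]$ we have $|B_\tau^{(m)}(x)|\le C_mw_\tau(1+|x|)^{-\nu_0-1-m}$. Since $\nu_0>\alpha$, the functions
\[
f_\tau^\circ=\frac{f_\tau-B_\tau}{1-w_\tau}=\frac{f_1-(1-\psi)B_\tau-\bar B_\tau\psi}{1-w_\tau}
\]
are densities in $\cR(\alpha,\infty)$. They satisfy the uniformity conditions of Lemma \ref{approx} for every smoothness index. We may thus apply that lemma to $f_\tau^\circ$ with $\nu=\nu_0$, $Y\asymp n^{1/(r+\alpha)}$ and an arbitrarily small $\kappa>0$. Note that $nYf_\tau^\circ(Y)=n^{r/(r+\alpha)+o(1)}$. By \eqref{exponents}, for small enough $\kappa$,
\[
\cC(G_Y)+Y^\kappa\log n+nKL(f_\tau^\circ,f_{\nu_0,G_Y})=o(D).
\]
Let $G^*=(1-w_\tau)G_Y+\tau^{b+1}\sum_i\delta_{(x_i,\tau)}$. By convexity of the KL divergence, $nKL(f_\tau,f_{\nu_0,G^*})=o(D)$. The $N$ new atoms have total cost at most $N(2^r+2^s\tau^{-s})$. Lemma \ref{schwartz} now gives, for any $\cS$ and $\Phi$,
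\begin{align}\label{master}
E_{f_\tau}\Pi(\nu\notin I\mid\bX)\le o(1)+E_{f_\tau}\Phi+e^{C_1D}\Big\{\Pi(\cS^c)+\sup_{\cS\cap\{\nu\notin I\}}E_{f_{\nu,G}}(1-\Phi)\Big\}.
\end{align}
If $s>0$, then $N\log n=o(D)$, so $C_1$ depends only on the prior. If $s=0$, then $N\log n=O(D)$, and nothing defined so far depends on $L$.

\medskip
\noindent{\bf Step 3}: The sieve.

Let $m=\lceil D\log n\rceil$. Put $\ell=1/(6N)$ if $s=0$, and $\ell=3\sqrt{\nu_U}\,\tau/c_*$ if $s>0$. In both cases $\ell\le1/(6N)$. Define
\[
\cS=\Big\{\sum_{j>m}w_j\le1/n\Big\}\cap\big\{\#\{j\le m:\sigma_j<\ell\}<LN/2\big\},
\]
where $\theta_j=(\mu_j,\sigma_j)$ are the atoms of $G$. Under both (DP) and (MFM), the prior mean of $\sum_{j>m}w_j$ is at most $Ce^{-cm}$. With $J=\lceil LN/2\rceil$, Markov's inequality and a union bound give
\[
\Pi(\cS^c)\le Cne^{-cm}+\Big\{\frac{em}{J}\,G_0(\sigma<\ell)\Big\}^{J}\le e^{-c_2LD}.
\]
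The last inequality follows from (G3) and $m/J\le C\{\tau^{-s}+\log(1/\tau)\}\log n$. The constant $c_2>0$ depends only on the prior. We fix $L$ such that $c_2L\ge C_1+1$.

\medskip
\noindent{\bf Step 4}: Local separation.

Let $(\nu,G)\in\cS$ with $\nu\notin I$. The regions $\Theta_i=\{\theta:|\mu-x_i|+\sigma<\ell\}$ are disjoint. So for at least $N/2$ indices $i$, the region $\Theta_i$ contains at most $L$ of $\theta_1,\ldots,\theta_m$. We claim that for each such $i$, the window $[x_i-\tau\sqrt{\nu_0},x_i+\tau\sqrt{\nu_0}]$ contains an interval $J_i$ with
\begin{align}\label{local}
\Big|\int_{J_i}(f_\tau-f_{\nu,G})\Big|\ge c\tau^{1+\Lambda b},
\end{align}
where $c$ does not depend on $\tau,i,\nu$ or $G$.

If the mass of the window under $f_{\nu,G}$ exceeds its mass under $f_\tau$ by at least $\tau$, the claim holds. We may thus assume that this mass is at most $C\tau$. Write $f_{\nu,G}=f_{\rm near}+f_{\rm far}+f_{\rm rem}$. The three terms collect the components with $j\le m$ and $\theta_j\in\Theta_i$, those with $j\le m$ and $\theta_j\notin\Theta_i$, and those with $j>m$, respectively. We have $\int f_{\rm rem}\le1/n=o(\tau^{1+\Lambda b})$.

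By \eqref{kernel}, each component of $f_{\rm far}$ is holomorphic on the disc $|z-x_i|\le c_*\ell$, and its modulus there is comparable to its value at $x_i$. This disc contains the window. The bound on the mass therefore gives $|f_{\rm far}|\le C$ on the disc. Likewise, the sum of the terms of $B_\tau$ other than the $i$th is holomorphic and bounded on the disc. On the window, $\psi=1$, and $f_1$ differs from its Taylor polynomial of degree $d$ at $x_i$ by $O(\tau^{d+1})$. Substituting $x=x_i+\tau\sqrt{\nu_0}\,y$, we obtain
\[
\frac{(f_\tau-f_{\rm near}-f_{\rm far})(x)}{\tau^bk_{\nu_0}(0)}=H(y)+O(\tau^{d+1-b}),\qquad|y|\le1 .
\]
Here $H$ has the form in Lemma \ref{rigid}, with $p=(\nu_0+1)/2$ and $q=(\nu+1)/2$. Its term $R$ is holomorphic and bounded by $C\tau^{-b}$ on the disc $|y|<c_*\ell/(\tau\sqrt{\nu_0})$. Choose $d$ with $\xi(d+1)>\Lambda b$.

If $s>0$, this disc has radius at least $3$, and Lemma \ref{rigid}(i) gives $\|H\|_*\ge c\tau^{(\Lambda-1)b}$. If $s=0$, the radius is at least $c\tau^{-\xi}$. Then on $[-1,1]$ the function $R$ differs from its Taylor polynomial of degree $d$ by $O(\tau^{\xi(d+1)-b})=o(1)$, and Lemma \ref{rigid}(ii) gives $\|H\|_*\ge c$. In both cases the error $O(\tau^{d+1-b})$ is negligible, and \eqref{local} follows.

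\medskip
\noindent{\bf Step 5}: The test.

The windows are disjoint, and at least $N/4$ of the integrals in \eqref{local} have the same sign. Let $\mathcal I$ be the class of unions of at most $N$ intervals. Then some $A\in\mathcal I$ satisfies $|\int_A(f_\tau-f_{\nu,G})|\ge\Delta$, where $\Delta=c\tau^{\xi+\Lambda b}$. With $\mathbb P_n$ the empirical measure, let $\Phi$ be the indicator of the event
\[
\sup_{A\in\mathcal I}\Big|\mathbb P_n(A)-\int_Af_\tau\Big|>\Delta/2 .
\]
The class $\mathcal I$ picks out at most $(n+1)^{2N}$ subsets of any $n$ points. The Vapnik-Chervonenkis inequality \citep[Theorem 12.5]{DGL96} therefore gives $E_{f_\tau}\Phi\le8(n+1)^{2N}e^{-n\Delta^2/128}$. Hoeffding's inequality gives $E_{f_{\nu,G}}(1-\Phi)\le2e^{-n\Delta^2/2}$ on $\cS\cap\{\nu\notin I\}$. Finally, $n\Delta^2\ge c\tau^{-1-s}$, while $D+N\log n=o(\tau^{-1-s})$. So every term in \eqref{master} tends to zero, which proves \eqref{goal}. \hfill$\blacksquare$

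\bigskip
\noindent{\bf Proof of Theorem \ref{wander}:}\\
If $s=0$, then $\Lambda=1$ and \eqref{negcond} reads $\alpha>2\beta r$. If $r=0$, then \eqref{negcond} always holds. So Theorem \ref{incons} applies to every open interval $I\subset(\alpha,\nu_U)$ with rational endpoints. The intersection of the resulting sets is a dense $G_\delta$ set. Let $u$ belong to it, and let $\nu_0\in[\alpha,\nu_U]$. Take such intervals $I_j\subset(\nu_0-1/j,\nu_0+1/j)$, and choose increasing $n_j$ with $E_{f_*+u}\Pi(\nu\in I_j\mid\mathbf X^{n_j})>1-1/j$. This is the required subsequence. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{cons}:}\\
The hypothesis implies $r>0$, and allows us to choose $\kappa$ with $\alpha/(2\beta)<\kappa<r/(1+s)$. Let $F_0$ be the distribution with density $f_0$. Let $Y_n$ be the largest power of two with $Y_n^r\le nY_nf_0(Y_n)$. By regular variation and Karamata's theorem,
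\[
Y_n=n^{1/(r+\alpha)+o(1)},\qquad Y_n^r\asymp nY_nf_0(Y_n)\asymp n\overline F_0(Y_n).
\]
Fix $\delta>0$ and let $\mathcal A=\{|\nu-\alpha|\ge\delta\}$.

\medskip
\noindent{\bf Step 1}: The sieve and the test.

Let $\cS=\{G(|\theta|>Y_n)\le1/n\}$. The prior mean of $G$ is $G_0$, so Markov's inequality and (G2) give $\Pi(\cS^c)\le Cn\exp(-cY_n^r)$.

Choose $\eta\in(0,1/8)$ such that $|2^{-\nu}-2^{-\alpha}|\ge8\eta$ on $\mathcal A$, and put $y=MY_n$. As $M\to\infty$,
\[
\frac{\int_{2y}^\infty k_{\nu,\theta}}{\int_y^\infty k_{\nu,\theta}}\to2^{-\nu}
\]
uniformly in $n$, $\nu\in V$ and $|\theta|\le Y_n$. Indeed, $(y-\mu)/\sigma\ge M-1$ and $(2y-\mu)/(y-\mu)=2+O(1/M)$. We can therefore fix $M$ such that, on $\cS$, the distribution $F$ with density $f_{\nu,G}$ satisfies
\[
|\overline F(2y)-2^{-\nu}\overline F(y)|\le\eta\overline F(y)+1/n .
\]
We also have $\overline F_0(2y)/\overline F_0(y)\to2^{-\alpha}$ and $n\overline F_0(y)\to\infty$. Suppose that $|\overline F(x)/\overline F_0(x)-1|<\eta$ for both $x=y$ and $x=2y$. Then $\overline F(2y)/\overline F(y)$ is within $\eta+o(1)$ of $2^{-\nu}$ and within $3\eta+o(1)$ of $2^{-\alpha}$. For large $n$, this is impossible on $\mathcal A\cap\cS$.

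Let $\Phi=1$ if $|\mathbb P_n((x,\infty))/\overline F_0(x)-1|>\eta/2$ for some $x\in\{y,2y\}$, and let $\Phi=0$ otherwise. We have $n\overline F_0(2y)\asymp Y_n^r$. Chernoff's bounds for the binomial distribution therefore give $c_1>0$ such that, for large $n$,
\[
E_{f_0}\Phi+\Pi(\cS^c)+\sup_{\mathcal A\cap\cS}E_{f_{\nu,G}}(1-\Phi)\le\exp(-c_1Y_n^r).
\]

\medskip
\noindent{\bf Step 2}: Fitting $f_0$ with the kernel $k_\alpha$.

Apply Lemma \ref{approx} with $\nu=\alpha$ and $Y=2^{-j}Y_n$, where $j$ is a fixed integer. Since $\kappa(1+s)<r$, we have $\cC(G_Y)\le C2^{-jr}Y_n^r$ for large $n$, with $C$ independent of $j$. The number $m$ of atoms satisfies $m\log n=o(Y_n^r)$. Choose $j$ so large that, in Lemma \ref{schwartz} with $G^*=G_Y$,
\[
C_0\cC(G_Y)+C_Am\log n\le c_1Y_n^r/3
\]
for large $n$. For this $j$, Lemma \ref{approx} also gives $nKL(f_0,f_{\alpha,G_Y})=o(nYf_0(Y))=o(Y_n^r)$. Lemma \ref{schwartz} with $D=c_1Y_n^r/3$ now yields
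\[
E_{f_0}\Pi(\mathcal A\mid\bX)\le o(1)+\exp(-c_1Y_n^r/3)\to0 .
\]
This proves the theorem. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{sharp}:}\\
If $\alpha<2\beta r$, then $r>0$, so $s=0$ and Theorem \ref{cons} applies. If $\alpha>2\beta r$, apply Theorem \ref{wander} with $f_*=k_\alpha$. It gives a density in $\cR(\alpha,\beta)$ at which the posterior concentrates at $\nu_U\ne\alpha$ along a subsequence. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem[Bingham et al.(1987)]{BGT87} Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Carpentier and Kim(2015)]{CK15} Carpentier, A. and A. K. H. Kim (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statistica Sinica} 25, 1133--1144.

\bibitem[Devroye et al.(1996)]{DGL96} Devroye, L., L. Gy\"orfi, and G. Lugosi (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

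\bibitem[Diaconis and Freedman(1986)]{DF86} Diaconis, P. and D. Freedman (1986). On the consistency of Bayes estimates. \emph{Annals of Statistics} 14, 1--26.

\bibitem[Escobar and West(1995)]{EW95} Escobar, M. D. and M. West (1995). Bayesian density estimation and inference using mixtures. \emph{Journal of the American Statistical Association} 90, 577--588.

\bibitem[Freedman(1965)]{Fre65} Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. \emph{Annals of Mathematical Statistics} 36, 454--456.

\bibitem[Ghosal and van der Vaart(2001)]{GV01} Ghosal, S. and A. W. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics} 29, 1233--1263.

\bibitem[Hill(1975)]{Hil75} Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Annals of Statistics} 3, 1163--1174.

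\bibitem[Kruijer et al.(2010)]{KRV10} Kruijer, W., J. Rousseau, and A. van der Vaart (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electronic Journal of Statistics} 4, 1225--1257.

\bibitem[Li et al.(2019)]{LLD19} Li, C., L. Lin, and D. B. Dunson (2019). On posterior consistency of tail index for Bayesian kernel mixture models. \emph{Bernoulli} 25, 1999--2028. arXiv:1511.02775.

\bibitem[Nieto-Barajas(2026)]{NB26} Nieto-Barajas, L. E. (2026). Modelling heavy tail data with Bayesian nonparametric mixtures. arXiv:2602.07228.

\bibitem[Novikov and Yakovenko(1999)]{NY99} Novikov, D. and S. Yakovenko (1999). Trajectories of polynomial vector fields and ascending chains of polynomial ideals. \emph{Annales de l'Institut Fourier} 49, 563--609.

\bibitem[Palacios Ram\'irez et al.(2022)]{PCG22} Palacios Ram\'irez, V., M. de Carvalho, and L. Guti\'errez (2022). Heavy-tailed Pitman--Yor mixture models. arXiv:2211.00867.

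\bibitem[Richardson and Green(1997)]{RG97} Richardson, S. and P. J. Green (1997). On Bayesian analysis of mixtures with an unknown number of components. \emph{Journal of the Royal Statistical Society, Series B} 59, 731--792.

\bibitem[Scarrott and MacDonald(2012)]{SM12} Scarrott, C. and A. MacDonald (2012). A review of extreme value threshold estimation and uncertainty quantification. \emph{REVSTAT} 10, 33--60.

\bibitem[Schwartz(1965)]{Sch65} Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 4, 10--26.

\bibitem[Tokdar et al.(2022)]{TJC22} Tokdar, S. T., S. Jiang, and E. L. Cunningham (2022). Heavy-tailed density estimation. \emph{Journal of the American Statistical Association}. doi:10.1080/01621459.2022.2104727.
\end{thebibliography}
\end{document}
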